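# How Many Misses Can Severity Weighting Hide? A Sharp $1-3\alpha$ Guarantee for Locally Adaptive Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the true miscoverage of an online conformal method can exceed the severity-weighted error rate that the method controls. The question arises from Locally Adaptive Conformal Inference (LACI), which weights each past error by the coverage deficit of its local window. We show that LACI, run at level $\alpha$, has long-run coverage at least $1-3\alpha$ and mean local coverage error at most $2\alpha$. This holds for every data sequence, window size, step size and memory, and neither constant can be improved. For an arbitrary non-decreasing severity function and long memory, we determine the sharp inflation factor through a convex envelope. It equals one only for constant weights, and it is infinite for exponential weights. For fixed memory and step size, we show that the worst-case excess miscoverage of LACI has order $w^{-1/2}$ in the window size $w$. This deficit can occur in every window, whereas the local error of standard Adaptive Conformal Inference is always $O(w^{-1})$. A case study shows that the published parameters of LACI can deliver at most $81.5\%$ coverage on a periodic sequence when the target is $90\%$.

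## 1 Introduction

An operator who relies on prediction intervals cares about when they fail as well as how often. Misses concentrated in one day can cost much more than the same number spread over a month. It is therefore tempting to let an online method pay more attention to errors that occur during bad periods.

Sanchela and Anand (2026) turn this idea into Locally Adaptive Conformal Inference (LACI). It modifies the Adaptive Conformal Inference (ACI) of Gibbs and Candès (2021) by weighting each past error by the coverage deficit of the window ending at that error. They report better local calibration on nine energy datasets, and leave coverage guarantees for future work.

The weighting is meant to amplify clustered misses, but it can also conceal them. Consider a small level $\alpha$, a window of size $w$, and a burst of $3\alpha w$ consecutive misses. The first $\alpha w$ misses get no weight, because the window is not yet in deficit. The next $2\alpha w$ get half of the peak weight on average. The roughly $w$ *covered* observations that follow get the full peak weight. If such bursts recur about once per window, the weighted error rate is near $\alpha$ and the true rate is near $3\alpha$.

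We ask how many misses can be hidden in this way. It is not evident that any constant factor suffices, since a miss changes its own weight, later weights, and the normalisation of other misses. Our contributions are the following.

1. We prove that the burst is essentially the worst case: LACI has long-run miscoverage at most $3\alpha$. The bound holds for every memory kernel and follows from a stronger local guarantee (Proposition 1).

2. We give a formula for the sharp inflation factor of every non-decreasing severity function under long memory (Proposition 2). It shows that the constant $3$ is optimal and that every non-constant severity function can under-cover.

3. We determine the worst-case excess miscoverage for long windows, up to an absolute constant (Proposition 3). It follows that the worst-case local calibration of LACI is polynomially worse than that of ACI.

Section 2 reviews earlier work and Section 3 fixes the definitions. Section 4 states the results, Section 5 treats the published parameters, and Section 6 discusses limitations. The proofs are in Appendix A.

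## 2 Related Work

### 2.1 Adaptive Conformal Inference

At step $t$, ACI issues a prediction set at miscoverage level $\alpha_t$, observes the miss indicator $e_t\in\{0,1\}$, and sets $\alpha_{t+1}=\alpha_t+\gamma(\alpha-e_t)$. If the set is $\mathbb R$ for $\alpha_t<0$ and empty for $\alpha_t>1$, then $\alpha_t\in[-\gamma,1+\gamma]$ (Gibbs and Candès, 2021, Lemma 4.1). Summing the recursion over a window, as in Proposition 1 of Sanchela and Anand (2026), gives
$$
\Bigl|\frac1w\sum_{s=t-w+1}^{t}e_s-\alpha\Bigr|\le\frac{1+2\gamma}{\gamma w},\qquad t\ge w. \tag{1}
$$
Sanchela and Anand also prove that the long-run miscoverage remains $\alpha$ when $e_t$ is replaced by an exponentially weighted average of past errors. That proof needs weights which do not depend on the errors. Other local guarantees concern regret on time intervals (Bhatnagar et al., 2023; Gibbs and Candès, 2024).

### 2.2 Modified Error Feedback

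Wu et al. (2025) add to the miss indicator a term measuring the size of the error. Their coverage bounds either require a large step size or contain a bias term. Dupuy et al. (2025) replace the indicator by a smooth surrogate. When the surrogate drives the cumulative feedback, their guarantee *assumes* that its cumulative deviation dominates that of the true errors. We prove a comparison of this kind for the LACI weights, with the best constant.

Gui et al. (2026) enforce long-run coverage for any method by sometimes overriding it with the empty or the full set. Our subject is what the weighted recursion guarantees by itself.

### 2.3 Constant-Factor Guarantees and Covering Arguments

Our main bound resembles the $1-2\alpha$ guarantee of the jackknife+ (Barber et al., 2021), but it needs no exchangeability. We use the classical one-sided covering idea associated with the maximal inequality of Riesz (1932). The deletion interpretation in Section 3.2 is an instance of the greedy colouring of interval graphs (Yannakakis and Gavril, 1987). We prove the forms that we need.

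## 3 Severity Weighting: Definitions and Metrics

### 3.1 The Severity-Weighted Recursion

Fix $\alpha\in(0,1)$, $\gamma>0$ and an integer $w\ge1$. The warm-up errors $e_{2-w},\dots,e_0$ are arbitrary, and all earlier errors are set to zero. The *window of $t$* is $\{t-w+1,\dots,t\}$. Put
$$
S_t=\sum_{s=t-w+1}^te_s,\qquad Y_t=(S_t-\alpha w)_+,\qquad \mathrm{LE}_t=\frac{Y_t}{w},\qquad a_t=\frac{S_t}{\alpha w}.
$$
Thus $\mathrm{LE}_t$ is the left local error of Sanchela and Anand, computed from the realised misses as in their Proposition 1.

A *severity function* is a non-decreasing $g:[0,\infty)\to[0,\infty)$ that is not identically zero. A *memory kernel* is a probability vector $(\kappa_j)_{j\ge0}$ with $\tau=\sum_j(j+1)\kappa_j<\infty$. We study the recursion
$$
\alpha_1=\alpha,\qquad \alpha_{t+1}=\alpha_t+\gamma(\alpha-\hat e_t),\qquad
\hat e_t=\frac{\sum_{s=1}^t\kappa_{t-s}\,g(a_s)\,e_s}{\sum_{s=1}^t\kappa_{t-s}\,g(a_s)}. \tag{2}
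$$
If the denominator vanishes, $\hat e_t$ may be any prescribed number in $[0,1]$.

LACI is the case $g(a)=(a-1)_+$ with the *geometric kernel* $\kappa_j=(1-M)M^j$, $0<M<1$, for which $\tau=1/(1-M)$. Its published implementation adds a stabiliser $\varepsilon=10^{-4}$ to avoid division by zero. We treat both natural readings, in which $\varepsilon$ is added to each $\mathrm{LE}_s$ or to the denominator.

The upper bounds assume only that the prediction set is $\mathbb R$ when $\alpha_t<0$. The lower bounds assume that it is neither empty nor $\mathbb R$ when $0<\alpha_t<1$, as holds for empirical quantiles of absolute residuals. Since (2) is deterministic, any rule that chooses $e_t$ from the past and keeps $\alpha_t\in(0,1)$ is then realised by a data sequence fixed in advance.

### 3.2 Evaluation Metrics

Over a horizon $T$ we use three metrics.

**(a) Miscoverage:** $m_T=\frac1T\sum_{t=1}^Te_t$.

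**(b) Mean local error:** $\mathrm{LPICE}_T=\frac1T\sum_{t=1}^T\mathrm{LE}_t$. Using centred windows changes this by $O(w/T)$.

**(c) Total local excess.** Set $e_t=0$ for $t>T$. Call a set of integers *separated* if its elements differ by at least $w$, and define
$$
V_T=\max_{E\text{ separated}}\ \sum_{t\in E}Y_t .
$$
This is the excess found by an auditor who chooses disjoint windows after seeing the errors. If $\alpha w$ is an integer, it is also the least number of misses whose deletion leaves every window with coverage at least $1-\alpha$ (Appendix A.1).

The third metric controls the other two:
$$
m_T\le\alpha+\frac{V_T+\alpha w}{T},\qquad \mathrm{LPICE}_T\le\frac{V_T}{T}. \tag{3}
$$
For the first inequality, cover $\{1,\dots,T\}$ by $\lceil T/w\rceil$ disjoint windows. For the second, split $\sum_tY_t$ into the $w$ residue classes modulo $w$.

## 4 Severity-Weighted ACI: A Worst-Case Analysis

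### 4.1 LACI guarantees coverage $1-3\alpha$

A miss is hidden when its own severity is small compared with the normaliser. The following lemma limits how often this can happen.

**Lemma 1.** *Set $e_t=0$ for $t>T$. Let $B_s\ge0$ satisfy $\sum_{s\in E}B_s\le V'$ for every separated set $E$ of misses. Then, for every $u\ge0$,*
$$
\#\{s:\ e_s=1,\ Y_s>uB_s\}\ \ge\ V_T-uV'.
$$

Every average of translates of $Y$ satisfies the hypothesis with $V'=V_T$. This is why the next result holds for all kernels.

**Proposition 1.** *Let $g(a)=h((a-1)_+)$, where $h\ge0$ is concave, non-decreasing and positive on $(0,\infty)$. Let $r\in(0,1]$ satisfy $h(ux)\ge u^rh(x)$ for all $u\in(0,1]$ and $x\ge0$; the choice $r=1$ always does. Then, for every memory kernel, every data sequence and every $T$,*
$$
V_T\le(1+r)\Bigl(\alpha T+\frac{\alpha}{\gamma}+\tau+w\Bigr).
$$
*In particular, LACI satisfies*
$$
m_T\le3\alpha+\frac{2\alpha/\gamma+2\tau+3w}{T},\qquad
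\mathrm{LPICE}_T\le2\alpha+\frac{2\alpha/\gamma+2\tau+2w}{T}. \tag{4}
$$
*The bounds (4) also hold if $\varepsilon\ge0$ is added to each $\mathrm{LE}_s$. If $\varepsilon$ is instead added to the denominator $\sum_sM^{t-s}\mathrm{LE}_s$, they increase by at most $(1-M)\varepsilon(1+2w/T)$.*

**Interpretation of Proposition 1.** When $\alpha w$ is an integer, correcting the outcome of at most about $2\alpha T$ steps makes every sliding window calibrated. Milder weights hide fewer misses: the weights $\mathrm{LE}_t^{\,r}$ with $0<r\le1$ give long-run miscoverage at most $(2+r)\alpha$.

### 4.2 Every non-constant severity function can under-cover

For a severity function $g$, define
$$
R(a)=\frac{1}{g(a)}\int_0^ag(u)\,du,
$$
with $R(a)=0$ when $g(a)=0$. For small $\alpha$ and large $\alpha w$, a burst of $a\alpha w$ misses is counted as about $R(a)\alpha w$ misses. Let $\varphi$ be the largest convex function below $R$ on $[0,\infty)$, and define the *inflation factor*
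$$
F(g)=\sup\{a\ge0:\ \varphi(a)\le1\}\in[1,\infty].
$$

**Proposition 2.** *Consider (2) with any severity function $g$ and the geometric kernel.*

*(a) Let $\Lambda=\frac1w\sum_{j=0}^{w-1}M^{-j}$. On every data sequence,*
$$
\limsup_{T\to\infty}m_T\le\Lambda\,F(g)\,\alpha .
$$

*(b) Let $0<F'<F(g)$. Choose, in this order, $\alpha$ sufficiently small, $w$ sufficiently large, $M$ sufficiently close to $1$, and $\gamma$ sufficiently small. Then there is a data sequence on which $\alpha_t\in[\alpha/2,2\alpha]$ for all $t$ and*
$$
\liminf_{T\to\infty}m_T\ge F'\alpha .
$$

*(c) $F(g)=1$ if and only if $g$ is constant on $(0,\infty)$.*

**Interpretation of Proposition 2.** Since $\Lambda\to1$ as $M\to1$, the number $F(g)$ is the best factor valid for all $\alpha$ and $w$ under long memory. Table 1 lists examples. For LACI, part (b) shows that the constant $3$ in (4) is optimal. The constant $2$ is then optimal as well, because $\mathrm{LPICE}_T\ge m_T-\alpha-w/T$.

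| Weight of an error | $g(a)$ | $R(a)$ | $F(g)$ |
|---|---|---|---|
| Recency only | $1$ | $a$ | $1$ |
| Indicator of a local failure | $\mathbb 1\{a>1\}$ | $(a-1)_+$ | $2$ |
| Local error (LACI) | $(a-1)_+$ | $(a-1)_+/2$ | $3$ |
| Power $r>0$ of the local error | $(a-1)_+^r$ | $(a-1)_+/(r+1)$ | $r+2$ |
| Power $r>0$ of the local miss rate | $a^r$ | $a/(r+1)$ | $r+1$ |
| Exponential, $\eta>0$ | $e^{\eta a}$ | $(1-e^{-\eta a})/\eta$ | $\infty$ |

*Table 1: Sharp inflation factors.*

### 4.3 LACI has worse worst-case local calibration than ACI

Now fix the memory and the step size, and let the window grow. In a window with a large deficit, the weights are then nearly constant over the memory, so the distortion should fade. It does so slowly.

**Proposition 3.** *Consider LACI, with $\tau=1/(1-M)$.*

*(a) On every data sequence for which $\alpha_t\le1$ for all $t$,*
$$
\limsup_{T\to\infty}m_T\le\Bigl(\alpha+\frac{1/\gamma+\tau}{w}\Bigr)\Bigl(1+\sqrt{\frac{\tau}{\alpha w}}\Bigr).
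$$

*(b) Let $1/\alpha\ge10$ be an integer and let $M\ge0.9$. There are $\gamma_0>0$ and $w_0$, depending only on $\alpha$ and $M$, with the following property. For all $\gamma\le\gamma_0$ and $w\ge w_0$, there is a data sequence, including its warm-up, on which $\alpha_t\in[\alpha/2,2\alpha]$ for all $t$ and*
$$
\mathrm{LE}_t\ge\frac17\sqrt{\frac{\alpha\tau}{w}}\quad\text{for every }t\ge1,
\qquad
\liminf_{T\to\infty}m_T\ge\alpha+\frac17\sqrt{\frac{\alpha\tau}{w}} .
$$

**Interpretation of Proposition 3.** Fix $\alpha$, $M$ and $\gamma$ as in (b), and let $w\to\infty$. Over runs with $\alpha_t\le1$, the worst-case excess miscoverage lies between $1/7$ and $1+o(1)$ times $\sqrt{\alpha\tau/w}$. On the data of (b), LACI has a deficit of this order in *every* window. By (1), ACI with the same step size has local error $O(1/w)$ on all data.

## 5 Case study: Under-coverage at the Published Parameters

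We take the values used in the main text of Sanchela and Anand (2026): $\alpha=0.1$, $w=24$, $M=0.95$ and $\gamma=0.001$. Suppose that the calibration scores have a fixed, strictly increasing quantile function $Q$, so that a miss occurs when the score exceeds $Q(1-\alpha_t)$. Let the online scores have period $27$. They equal $Q(0.995)$ in the first five steps of each period and $Q(0.5)$ in the other twenty-two. The warm-up contains no misses.

**Proposition 4.** *On these data, LACI keeps $\alpha_t\in[0.008,0.51]$ and misses every peak. Its long-run coverage is at most $22/27<81.5\%$, and in the long run at most one window in nine is calibrated. This holds for either form of stabiliser with $0\le\varepsilon\le10^{-4}$.*

ACI attains $90\%$ long-run coverage on the same data.

The example is compatible with the over-coverage that Sanchela and Anand observe on most datasets. If the errors within a window are exchangeable, then $\mathbb E[e_t\mid S_t]=S_t/w$, so
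$$
\mathbb E[\mathrm{LE}_t(e_t-\alpha)]=\mathbb E[\mathrm{LE}_t^2]\ge0 .
$$
Severity weighting therefore makes such errors look too frequent, even though it makes suitably spaced bursts look too rare.

The under-coverage is easy to remove. Replace $\hat e_t$ in (2) by $\max\{\hat e_t,\sum_{s=1}^t\kappa_{t-s}e_s\}$. From any given history, this lowers the level at least as much as LACI does. The recency-weighted terms before the last miss sum to at least $Tm_T-\tau$, so (5) below gives $m_T\le\alpha+(\alpha/\gamma+\tau)/T$.

## 6 Limitation and Future Works

The factors $3$ and $F(g)$ are sharp as $\alpha\to0$. We have not found the exact worst case at a fixed level. For LACI at the parameters of Section 5, it lies between $5/27$ and $0.3$.

For general $g$, Proposition 2(a) is sharp only when the memory is long compared with the window. We do not know whether $\Lambda$ can always be removed, as it can for LACI. Proposition 3(b) concerns the recursion without a stabiliser, and its constant is not optimised. All results are worst-case statements, and do not predict which method performs better on a particular dataset.

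## A Proofs of Theoretical Results

We use two facts repeatedly.

*Backward covering.* Given a finite set $Z$ of integers, let $s_1$ be its largest element, and let $s_{i+1}$ be its largest element not exceeding $s_i-w$, for as long as one exists. The points $s_i$ are separated, and their windows cover $Z$.

*Feedback budget.* If $e_b=1$ with $b\ge1$, then $\alpha_b\ge0$. Summing (2) gives
$$
\sum_{t=1}^{b-1}\hat e_t=\alpha(b-1)+\frac{\alpha-\alpha_b}{\gamma}\le\alpha b+\frac\alpha\gamma . \tag{5}
$$

### A.1 Proof of Lemma 1

Choose a separated set attaining $V_T$, with $Y_t>0$ at each of its $p$ points. Its windows are disjoint and contain exactly $p\alpha w+V_T$ misses. Let $Z$ consist of those misses in these windows for which $Y_s\le uB_s$.

Apply the backward covering to $Z$. No two of the resulting points lie in one window, so there are at most $p$ of them. Hence
$$
|Z|\le\sum_iS_{s_i}\le\sum_i(\alpha w+Y_{s_i})\le p\alpha w+u\sum_iB_{s_i}\le p\alpha w+uV'.
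$$
At least $V_T-uV'$ of the misses in the chosen windows therefore lie outside $Z$. ∎

*The deletion interpretation of $V_T$.* Let $\alpha w$ be an integer. Disjoint windows need separate deletions, so at least $V_T$ are necessary. Conversely, scan forwards and delete a miss whenever its window already contains $\alpha w$ retained misses. Every window then retains at most $\alpha w$ misses. The window of a deleted miss $s$ contains exactly $Y_s$ deleted misses. The backward covering of the deleted misses shows that there are at most $V_T$ of them.

### A.2 Proof of Proposition 1

Set $e_t=0$ for $t>T$. If there is no miss in $\{1,\dots,T\}$, then $V_T\le w$ and we are done. Otherwise let $b$ be the last miss.

Write $\bar Y_t=\sum_{j\ge0}\kappa_jY_{t-j}$. By Jensen's inequality, the denominator of $\hat e_t$ is at most
$$
\sum_{j\ge0}\kappa_j\,h\Bigl(\frac{Y_{t-j}}{\alpha w}\Bigr)\le h\Bigl(\frac{\bar Y_t}{\alpha w}\Bigr).
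$$
Fix a lag $j$ with $\kappa_j>0$. For a miss $s$, put $\theta_{s,j}=\min\{1,Y_s/\bar Y_{s+j}\}$ if $Y_s>0$, and $\theta_{s,j}=0$ otherwise. The assumptions on $h$ imply that
$$
\text{a miss } s\ge1 \text{ contributes at least } \kappa_j\theta_{s,j}^{\,r}\text{ to }\hat e_{s+j}. \tag{6}
$$

Translates of separated sets are separated. Thus, for every separated $E$,
$$
\sum_{s\in E}\bar Y_{s+j}=\sum_i\kappa_i\sum_{s\in E}Y_{s+j-i}\le V_T .
$$
Lemma 1, with $B_s=\bar Y_{s+j}$ and $V'=V_T$, now gives
$$
\sum_{s:\,e_s=1}\theta_{s,j}^{\,r}
=\int_0^1ru^{r-1}\,\#\{s:e_s=1,\ Y_s>uB_s\}\,du
\ \ge\ V_T\int_0^1ru^{r-1}(1-u)\,du=\frac{V_T}{1+r}. \tag{7}
$$

Each term on the left is at most $1$. At most $w-1$ misses have $s\le0$, and at most $j+1$ have $s+j\ge b$. Discard these terms, multiply by $\kappa_j$ and sum over $j$. By (6),
$$
\sum_{t=1}^{b-1}\hat e_t\ge\frac{V_T}{1+r}-w-\tau .
$$
Together with (5), this proves the bound on $V_T$. Taking $h(x)=x$ and using (3) gives (4). Adding $\varepsilon$ to each $\mathrm{LE}_s$ corresponds to the concave function $h(x)=x+\varepsilon/\alpha$.

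If $\varepsilon$ is added to the denominator, put $\eta=(1-M)\varepsilon w$ and replace $\bar Y_{s+j}$ by $\bar Y_{s+j}+\eta$ throughout. A separated set contains at most $T/w+2$ misses, so Lemma 1 applies with $V'=V_T+\eta(T/w+2)$. For $r=1$, the right side of (7) becomes $\frac12\bigl(V_T-\eta(T/w+2)\bigr)$. The bound on $V_T$ therefore grows by $\eta(T/w+2)$, as claimed. ∎

### A.3 Proof of Proposition 2

Since $0\le R(a)\le a$, the function $\varphi$ is non-negative, continuous and non-decreasing, with $\varphi(0)=0$.

**Part (a).** Let $m=\limsup_T m_T$, and assume $m>0$. Note that $\frac1T\sum_{t=1}^Ta_t=m_T/\alpha+o(1)$. It suffices to show that $\varphi(m/\alpha)\le\Lambda$, because convexity and $\Lambda\ge1$ then give $\varphi(m/(\Lambda\alpha))\le1$.

If $g(a_t)=0$ for all large $t$, then $\varphi(a_t)=0$ for all large $t$, and Jensen's inequality gives $\varphi(m/\alpha)=0$. We may therefore assume that $g(a_t)>0$ infinitely often. Since $a_t$ takes finitely many values,
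$$
D_t:=\sum_{v=1}^tM^{-v}g(a_v)\to\infty .
$$

Let $v\ge w$. If $s$ is the $i$-th miss in the window of $v$, then $S_s\ge i$. Hence
$$
\sum_{s=v-w+1}^ve_sg(a_s)\ \ge\ \sum_{i=1}^{S_v}g\Bigl(\frac i{\alpha w}\Bigr)\ \ge\ \alpha w\int_0^{a_v}g\ \ge\ \alpha w\,\varphi(a_v)g(a_v).
$$
Multiply by $M^{-v}$ and sum over $w\le v\le t$. On the left, the coefficient of $e_sg(a_s)$ is at most $w\Lambda M^{-s}$. Divide by $wD_t$ and restore the finitely many terms with $v<w$. This gives
$$
\Lambda\hat e_t\ \ge\ \alpha\,\frac{\sum_{v=1}^tM^{-v}\varphi(a_v)g(a_v)}{\sum_{v=1}^tM^{-v}g(a_v)}-o(1)
\ \ge\ \alpha\,\frac{\sum_{v=1}^tM^{-v}\varphi(a_v)}{\sum_{v=1}^tM^{-v}}-o(1).
$$
The second step is Chebyshev's sum inequality, which applies because $\varphi$ and $g$ are both non-decreasing.

The last ratio is at least $\sum_{v=1}^t\kappa_{t-v}\varphi(a_v)$. Summing over $t<T$ and using Jensen's inequality, we obtain
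$$
\frac{\Lambda}{T}\sum_{t<T}\hat e_t\ \ge\ \frac\alpha T\sum_{v=1}^T\varphi(a_v)-o(1)\ \ge\ \alpha\,\varphi(m_T/\alpha)-o(1).
$$
Since $m_T$ does not increase between misses, $m_T\to m$ along some sequence of miss times. Along that sequence, (5) bounds the left side by $\Lambda\alpha+o(1)$. This proves (a).

**Part (b).** A *pattern* is a two-sided periodic error sequence with $g(a_t)>0$ for some $t$. Its *density* is its fraction of misses. Its *apparent rate* is the mean, over one period, of the ratio in (2) with both sums extended to $s=-\infty$.

The extended denominators are bounded away from zero. Consequently, if an error sequence has followed a fixed pattern for the last $w+n$ steps, its ratio differs from that of the pattern by $O(M^n)$. We call this the *forgetting estimate*. Its constant does not depend on $\gamma$.

*Step 1: realising a pattern.* Suppose a pattern has apparent rate below $\alpha$. Let $e_t=1$ exactly when the pattern has a miss or $\alpha_t>\alpha$. We claim that $\sup_t|\alpha_t-\alpha|=O(\gamma)$.

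Each maximal stretch of time with $\alpha_t>\alpha$, or with $\alpha_t\le\alpha$, starts within $\gamma$ of $\alpha$. In a stretch of the first kind, all steps are misses. After $w+n$ of them, the last $n$ severities take the largest possible value, so $\hat e_t\ge1-M^n$. The level thus stops rising after a bounded number of steps.

In a stretch of the second kind, the errors follow the pattern. By the forgetting estimate, the partial sums of $\hat e_t-\alpha$ over the stretch are bounded above by a constant. This proves the claim.

For small $\gamma$ the rule is therefore realisable, and its miscoverage is asymptotically at least the density of the pattern. It remains to find a pattern with apparent rate below $\alpha$ and density above $F'\alpha$.

*Step 2: bursts.* Let $0<a<1/\alpha$ with $g(a)>0$, and put $b=\lceil a\alpha w\rceil$. Alternate $b$ misses with $w$ covered steps. The density tends to $\alpha a/(1+\alpha a)$ as $w\to\infty$.

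During a burst, $S_t$ takes the values $1,\dots,b$. It then equals $b$ for $w-b$ covered steps. As $M\to1$, the apparent rate tends to the ratio $\sum e_tg(a_t)/\sum g(a_t)$ over one period. This ratio is at most
$$
\frac{\sum_{i=1}^bg(i/(\alpha w))}{(w-b)\,g(a)},
$$
which tends to $\alpha R(a)/(1-\alpha a)$ as $w\to\infty$.

*Step 3: mixing two kinds of burst.* Choose $x\in(F',F(g))$. Convexity and $\varphi(0)=0$ give $\varphi(x)<1$. Hence there are $x_1,x_2\ge0$ and convex weights $\lambda_1,\lambda_2$ with
$$
\sum_i\lambda_ix_i>F',\qquad\sum_i\lambda_iR(x_i)<1 .
$$
We may assume that $x_i>0$ and $g(x_i)>0$. Otherwise move $x_i$ to a point just above $x_0=\inf\{a:g(a)>0\}$, where $R(a)\le a-x_0$.

For small $\alpha$, large $w$ and $M$ close to $1$, apply Step 2 with $a=x_1$ and $a=x_2$. The $\lambda$-average of the two densities exceeds $F'\alpha$, and the $\lambda$-average of the two apparent rates is below $\alpha$.

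Now alternate stretches of lengths $\lfloor\lambda_1L\rfloor$ and $\lfloor\lambda_2L\rfloor$ of the two patterns. By the forgetting estimate, the density and apparent rate of the resulting pattern differ from these averages by $O(1/L)$. For large $L$, Step 1 completes the proof.

**Part (c).** If $g$ is constant on $(0,\infty)$, then $R(a)=a$ and $F(g)=1$. Otherwise $R(a)<a$ for some $a>1$. Since $\varphi(x)\le xR(a)/a$ on $[0,a]$, we get $F(g)>1$. ∎

### A.4 Proof of Proposition 3

Put $d_j=\sum_i\kappa_i|i-j|$. For the geometric kernel,
$$
\sum_j\kappa_jd_j=\frac{2M}{1-M^2}\le\tau .
$$
Also $|Y_t-Y_{t-1}|\le1$ for all $t$.

**Part (a).** Let $\delta=\sqrt{\tau/(\alpha w)}$ and $y=\delta\alpha w=\tau/\delta$. Call a miss $s$ *high* if $Y_s>y$, and *low* otherwise. Since $\bar Y_{s+j}\le Y_s+d_j$, a high miss has $\theta_{s,j}\ge y/(y+d_j)$. By Jensen's inequality,
$$
\sum_j\kappa_j\frac y{y+d_j}\ge\frac y{y+\tau}=\frac1{1+\delta}.
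$$

Let an interval $I$ of positive times contain $n_I\ge1$ misses, all of them high. Let $a$ and $b$ be the first and the last. At lag $j$, all but at most $j+1$ of them satisfy $s+j<b$. By (6), together with $\alpha_a\le1$ and $\alpha_b\ge0$,
$$
\frac{n_I}{1+\delta}-\tau\ \le\ \sum_{t=a}^{b-1}\hat e_t\ =\ \alpha(b-a)+\frac{\alpha_a-\alpha_b}{\gamma}\ \le\ \alpha|I|+\frac1\gamma .
$$

Apply the backward covering to the low misses in $\{1,\dots,T\}$. It produces at most $T/w+1$ disjoint windows, each containing at most $\alpha w+y=(1+\delta)\alpha w$ misses. The remaining times form at most $T/w+2$ intervals with no low misses. Adding the bounds gives
$$
Tm_T\le(1+\delta)\bigl[\alpha(T+w)+(T/w+2)(1/\gamma+\tau)\bigr],
$$
which proves (a).

**Part (b).** All $O(\cdot)$ constants below depend only on $\alpha$ and $M$. For two-sided sequences write $\bar f_t=\sum_j\kappa_jf_{t-j}$, and define
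$$
C_t=\bar e_t\bar Y_t-\overline{(eY)}_t=\sum_{i,j\ge0}\kappa_i\kappa_j\,e_{t-i}\,(Y_{t-j}-Y_{t-i}).
$$
Then $|C_t|\le\tau$, and $C_t$ depends only on the errors and on the increments of $Y$. If two sequences agree in these quantities over the last $n$ steps, their values of $C_t$ differ by $O((n+1)M^n)$.

*Step 1: a model in which $C_t$ has positive mean.* Let $\nu=2\tau-1\ge19$, let $\ell$ be an integer nearest to $\nu/5$, and let $P=\ell/\alpha$. In the model, the errors have period $P$, with one burst of $\ell$ misses per period. The sequence $Y_t$ is a constant minus $U_t=\sum_{j=1}^\ell e_{t+j}$.

Put $K_j=\sum_i\kappa_i\kappa_{i+|j|}=M^{|j|}/\nu$ for $j\in\mathbb Z$. The mean of $C_t$ over a period is
$$
c=\frac1P\sum_{s\in\text{burst}}\bigl(U_s-(K*U)_s\bigr).
$$
The sum of $U_s$ over a burst is $\ell(\ell-1)/2$, and its sum over a period is $\ell^2$.

For every integer $x$ we have $\sum_nK_{x+nP}\le1/\nu+1/P$. Indeed, the largest term is at most $1/\nu$. By unimodality, each other term is at most the average of $K$ over the block of $P$ integers running from it towards the largest term, and these blocks are disjoint. It follows that $(K*U)_s\le\ell^2(1/\nu+1/P)$.

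Using $\alpha\le0.1$, $|\ell-\nu/5|\le1/2$ and $\tau\ge10$, we obtain
$$
\frac c\alpha\ \ge\ \frac{\ell-1}2-\frac{\ell^2}\nu-\alpha\ell\ \ge\ \frac\nu{25}-\frac1{4\nu}-\frac12\ \ge\ 0.08\tau-0.56\ >\ \frac\tau{49}. \tag{8}
$$

*Step 2: two nearby patterns.* Let $y_*=\sqrt{cw}$ and $\Pi=w+\ell$. Let $q$ be a positive integer, to be fixed in Step 3, and let $w$ be large in terms of $\alpha$, $M$ and $q$. Choose the integer $N$ such that
$$
y_-:=N\ell-\alpha w\in(y_*-q-\ell,\ y_*-q].
$$

The *lower pattern* has bursts of length $\ell$ starting at the times $\lfloor j\Pi/N\rfloor+1$, $j\in\mathbb Z$. It has period $\Pi$. Consecutive starts are $P$ or $P-1$ apart, and the shorter spacing occurs $NP-\Pi=y_-/\alpha-\ell=O(\sqrt w)$ times per period.

The *upper pattern* adds misses at $2q+\ell$ further fixed positions of each period. Put $y_+=y_-+2q+\ell$, so that $y_*+q<y_+\le y_*+q+\ell$.

Consider any sequence that follows the lower pattern for $t\le0$, and either pattern in each later period $(i\Pi,(i+1)\Pi]$. Its values at $2-w,\dots,0$ supply the warm-up. A window omits exactly $\ell$ residues modulo $\Pi$, so
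$$
y_--\ell\le Y_t\le y_+\qquad\text{for all }t. \tag{9}
$$
All severities are thus within a factor of two of each other. Extending the sums in (2) to $s=-\infty$ changes the ratio by $O(M^t)$, and therefore
$$
\hat e_t=\bar e_t-\frac{C_t}{\bar Y_t}+O(M^t). \tag{10}
$$

*Step 3: the drift of the level.* We have $Y_t-Y_{t-1}=e_t-e_{t-w}$. In the lower pattern this equals $e_t-e_{t+\ell}$, as in the model.

Let $I$ be an interval of positive times with $|I|\le\Pi$. Cut it at the short spacings, at the added misses, and $w$ steps after the added misses. Apart from $O(\sqrt w)$ steps, this leaves $O(\sqrt w)$ pieces, on each of which the errors and increments agree with a translate of the model. On each piece, the sum of $C_t$ is $c$ times the length plus $O(1)$. Hence
$$
\sum_{t\in I}C_t=c|I|+O(\sqrt w). \tag{11}
$$

By (9), $\bar Y_t=y_*+O(q)$. With (11), this gives $\sum_IC_t/\bar Y_t=y_*|I|/w+O(q)$. The even spacing of the bursts gives
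$$
\sum_{t\in I}(\bar e_t-\alpha)=|I|\Bigl(\frac{N\ell}\Pi-\alpha\Bigr)+O(q)=\frac{y_*|I|}w+O(q).
$$
The leading terms cancel in (10), leaving
$$
\sum_{t\in I}(\hat e_t-\alpha)=O(q). \tag{12}
$$

Now let $I$ be a period that uses the same pattern as the two preceding periods, and let $y\in\{y_-,y_+\}$ be the corresponding value. Throughout $I$ and the preceding period, $Y_t\in[y-\ell,y]$. Thus $\bar Y_t=y+O(1)$ on $I$, with a constant independent of $q$ once $w$ is large. The period contains $\alpha w+y$ misses, so (10) and (11) give
$$
\sum_{t\in I}(\hat e_t-\alpha)=y-\frac{y_*^2}y+O(1)=(y-y_*)\Bigl(1+\frac{y_*}y\Bigr)+O(1). \tag{13}
$$
Fix $q$ larger than the constant in this last $O(1)$. Then (13) is positive for the upper pattern and negative for the lower pattern.

*Step 4: switching.* Use the upper pattern in a period if $\alpha_t\ge\alpha$ at its start, and the lower pattern otherwise. By (12), each maximal run of periods with the same pattern starts within $O(\gamma q)$ of $\alpha$. By (13), from the third period of the run onwards, the change in level over a period is directed towards $\alpha$. Using (12) within periods, we conclude that $\sup_t|\alpha_t-\alpha|=O(\gamma q)$.

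For $\gamma\le\gamma_0(\alpha,M)$, the level stays in $[\alpha/2,2\alpha]$, so the sequence is realisable. By (8) and (9), for large $w$ and every $t\ge1$,
$$
\frac{S_t}w-\alpha=\mathrm{LE}_t\ge\frac{\sqrt{cw}-q-2\ell}w\ge\frac17\sqrt{\frac{\alpha\tau}w}.
$$
Averaging over $t$ gives the bound on $m_T$. ∎

### A.5 Proof of Proposition 4

Consider the rule that misses at phases $1,\dots,5$ modulo $27$, and at the other phases exactly when $\alpha_t>1/2$. We show that it keeps $\alpha_t\in[0.008,0.51]$. By induction on $t$, it is then the error sequence produced by the stated scores.

For the pure pattern of five misses per period, the values of $Y_t=(S_t-2.4)_+$ are as follows.

| Phase | 1, 2 | 3 | 4 | 5 to 24 | 25 | 26 | 27 |
|---|---|---|---|---|---|---|---|
| $Y_t$ | 0 | 0.6 | 1.6 | 2.6 | 1.6 | 0.6 | 0 |

Write the ratio in (2) with severities $Y_s$, or $Y_s+24\varepsilon$ if the stabiliser is added to each local error. In the periodic regime, the numerators over one period sum to at most $4.8+5\cdot24\varepsilon\le4.812$.

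The difference $2.6-Y_t$ takes the values $1,\,2,\,2.6,\,2.6,\,2.6,\,2,\,1$ at phases $25,26,27,1,2,3,4$, and vanishes elsewhere. Its geometric moving average at phase $4$ is
$$
\frac{0.05\,\bigl[1+2M+2.6(M^2+M^3+M^4)+2M^5+M^6\bigr]}{1-M^{27}}<0.793 .
$$
This is below each of the seven non-zero values. The moving average therefore rises through those seven phases and is largest at phase $4$. Hence the periodic denominators exceed $1.807$. Either stabiliser only increases them.

Consider a maximal stretch of time with $\alpha_t\le1/2$, during which the errors follow the pure pattern. Call a step *settled* if $t\ge100$ in the initial stretch, or if at least $300$ steps have elapsed in a later stretch.

At settled steps, the denominator exceeds $1.807-2.6M^{100}>1.79$. The numerator is at most its periodic value in the initial stretch, and exceeds it by at most $22M^{276}<2\cdot10^{-5}$ in a later stretch. Over any $27$ consecutive settled steps, therefore,
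$$
\sum\hat e_t\le\frac{4.813}{1.79}<2.7=27\alpha .
$$
It follows that every partial sum of $\hat e_t-\alpha$ over consecutive settled steps is at most $2.7$. Each unsettled step contributes at most $0.9$.

In the initial stretch this gives
$$
\alpha_t\ge0.1-0.001\,(0.9\cdot99+2.7)>0.008 .
$$
A later stretch starts above $0.499$, so in it $\alpha_t\ge0.499-0.001\,(0.9\cdot300+2.7)>0.2$.

In a stretch with $\alpha_t>1/2$, every step is a miss. After $26$ such steps, the last three severities are maximal. Since $1-M^3>0.142$, we then have $\hat e_t>0.14$ under either stabiliser, and the level falls. Thus $\alpha_t\le0.5+27\gamma\alpha<0.51$.

Every peak is therefore missed. Additional misses can only increase $S_t$, so the table shows that at most $3$ of every $27$ windows are calibrated. ∎
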